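# How Much Can Selecting the Signal Set Lose? Sharp Bounds Under Matérn-Type Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-class Gaussian images with known parameters and stationary noise of Matérn type with order $\alpha$. A selection weight keeps the raw voxels within distance $r$ of the set where the class means differ. We assume that this margin fits inside the image. For non-integer $\alpha\ge1/2$ and all $r$ above a constant, the worst retained fraction of the squared Mahalanobis distance is
$$\cos^2(\pi\alpha)+\Theta\{\log^{-2}(2+D/r)\}.$$
The worst case is over image sizes, correlation lengths, and signals of arbitrary shape with diameter at most $D$. The proof rests on an almost-orthogonality principle: for $\alpha\ge 1/2$, two functions in $H^\alpha(\mathbb R^d)$ with zero product have absolute correlation at most $|\sin\pi\alpha|$, and this is sharp. The principle also gives the exact bound for $u\mapsto|u|$ on $H^\alpha$ when $1<\alpha<3/2$.

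## 1 Introduction

Multiscale weighted principal component regression (MWPCR; Zhu et al., 2017) applies a weight matrix to an image before extracting principal components. Theorem 3 of its supplement studies weights that select voxels from the raw or the whitened image. The accompanying discussion notes that the signal set, where the class means differ, is comparatively easy to find. Voxels outside this set can still help classification, because they predict the noise inside it. Cai and Liu (2011), Fan et al. (2012), and Mai et al. (2012) show that discarding them can be costly.

We ask how far any weighting of the selected raw voxels can go when the correlation is spatial. For a covariance matrix with condition number $\varkappa$, Wielandt's angle inequality guarantees a fraction $4\varkappa/(1+\varkappa)^2$ of the squared Mahalanobis distance. This guarantee vanishes as the correlation length grows relative to the voxel size. For Matérn-type noise and a fixed margin, we obtain a bound that is free of the condition number, together with matching examples.

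## 2 Theoretical Properties of Selection Weights

### 2.1 Setup

Let $\mathcal G\subset\mathbb Z^d$ be a set of $p$ voxels. Suppose that $\mathbf x\mid y\sim N(\boldsymbol\mu_y,\Sigma_{\mathcal G\mathcal G})$ for $y=0,1$, with all parameters known. Extend $\delta=\boldsymbol\mu_1-\boldsymbol\mu_0$ by zero to $\mathbb Z^d$. The signal set and its enlargement are
$$S_2=\{g:\delta(g)\ne0\},\qquad S(r)=\{g\in\mathbb Z^d:\operatorname{dist}(g,S_2)\le r\}.$$

The covariance $\Sigma$ is stationary on $\mathbb Z^d$, with spectral density $1/q_\kappa$ on $\mathbb T=[-\pi,\pi]^d$. Here $\kappa\in(0,1]$, and $1/\kappa$ is the correlation length in voxels. For $u,v\in\ell^2(\mathbb Z^d)$, write
$$[u,v]=u^T\Sigma^{-1}v=(2\pi)^{-d}\int_{\mathbb T}q_\kappa\,\hat u\,\overline{\hat v}\,d\theta .$$

Fix $\alpha>0$, and set $\lambda=(\kappa^2+|\theta|^2)^{1/2}$ and $M=d+\lfloor2\alpha\rfloor+3$. We say that a family of smooth, even, periodic functions $(q_\kappa)_{0<\kappa\le1}$ has *Matérn type with order $\alpha$* if the following hold on $\mathbb T$, with $A$ independent of $\kappa$.

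(A.1) $q_\kappa\ge A^{-1}\lambda^{2\alpha}$.

(A.2) $|\partial_\theta^\beta(q_\kappa-\lambda^{2\alpha})|\le A\lambda^{2\alpha+2-|\beta|}$ for $|\beta|\le M$.

Two standard families qualify.

- Powers of the lattice Laplacian give $q_\kappa=\{\kappa^2+4\sum_i\sin^2(\theta_i/2)\}^\alpha$, for any $\alpha>0$. Indeed, $q_\kappa=\lambda^{2\alpha}(1+E/\lambda^2)^\alpha$, where $E$ is smooth, $E=O(|\theta|^4)$, and $1+E/\lambda^2\ge4/\pi^2$.
- A Matérn field of smoothness $\nu=\alpha-d/2>0$, sampled at the voxels with a fixed nugget $\sigma^2\ge0$, gives $1/q_\kappa=\sigma^2+\sum_k(\kappa^2+|\theta+2\pi k|^2)^{-\alpha}$. Thus $q_\kappa=\lambda^{2\alpha}/(1+\lambda^{2\alpha}h)$, with $h\ge 0$ smooth in $(\theta,\kappa)$. The assumptions hold when $\alpha\ge1$, which is automatic for $d\ge2$.

The squared Mahalanobis distance available from a finite set $T$ of voxels is
$$\Delta_T^2=\delta_T^T\Sigma_{TT}^{-1}\delta_T=\min\{[f,f]:f\in\ell^2(\mathbb Z^d),\ f=\delta\text{ on }T\}.\tag{1}$$
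It is also the maximum of $2w^T\delta-w^T\Sigma w$ over $w$ supported in $T$. Hence it increases to $[\delta,\delta]$ as $T\uparrow\mathbb Z^d$. Our object is the worst-case efficiency
$$\mathcal E(D,r)=\inf\ \Delta_{S(r)}^2/\Delta_{\mathcal G}^2 .$$
The infimum runs over $\kappa\in(0,1]$, nonzero $\delta$ with $\operatorname{diam}S_2\le D$, and finite $\mathcal G\supset S(r)$. Constants $c,C>0$ depend only on $(\alpha,d,A)$ and may change from line to line.

### 2.2 Theory on the Voxel Grid

**Theorem 1** *Assume (A.1), (A.2), and $\alpha\ge1/2$. Let $L_*=\log(2+D/r)$.*

*(a) There is $r_1=r_1(\alpha,d,A)$ such that, for $r\ge r_1$,*
$$\mathcal E(D,r)\ge1-\max\{\sin^2(\pi\alpha),\,Cr^{-4}\}\Big(1-\frac1{90L_*^2}\Big).$$

*(b) For $r\ge1$, we have $\mathcal E(D,r)\le\cos^2(\pi\alpha)+C/L_*^2$. This remains true when the infimum is restricted to nonnegative signals whose signal set is a cuboid.*

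*(c) If $\alpha$ is not an integer, there is $r_0=r_0(\alpha,d,A)$ such that, for all $r\ge r_0$ and $D\ge0$,*
$$\cos^2(\pi\alpha)+\frac{c}{L_*^2}\ \le\ \mathcal E(D,r)\ \le\ \cos^2(\pi\alpha)+\frac{C}{L_*^2}.$$

By part (c), a margin of a fixed number of voxels secures the fraction $\cos^2(\pi\alpha)$ at every resolution. The signal need not be smooth, and its support may have any number of components or holes. By part (b), a wider margin helps very slowly: gaining $\epsilon$ requires $D/r\le\exp(C\epsilon^{-1/2})$.

For integer $\alpha$, the continuum Matérn field is Markov (see Lindgren et al., 2011), and part (a) bounds the loss on the grid by $Cr^{-4}$. The screening effect in kriging (Stein, 2002) is a related, asymptotic statement about prediction at one location. Theorem 1 concerns a whole region and holds uniformly over signals.

Neither the margin nor the restriction on $\alpha$ can be dropped.

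**Theorem 2** *Assume (A.1) and (A.2).*

*(a) If $\alpha>1/2$ and $D\ge1$, then $\mathcal E(D,0)\le CD^{1-2\alpha}$. A constant signal on a cube gives this bound.*

*(b) If $0<\alpha<1/2$, then $\mathcal E(D,r)\to0$ as $D/r\to\infty$ with $r\ge1$.*

### 2.3 Theory in the Continuum

For $u,v\in H^\alpha(\mathbb R^d)$ and $\kappa\ge0$, define
$$\langle u,v\rangle_\kappa=(2\pi)^{-d}\int(\kappa^2+|\xi|^2)^\alpha\hat u\,\overline{\hat v}\,d\xi,\qquad\|u\|_\kappa^2=\langle u,u\rangle_\kappa .$$
We omit the subscript when $\kappa=0$. Put $s_\alpha=|\sin\pi\alpha|$ for $\alpha\ge1/2$, and $s_\alpha=1$ for $0<\alpha<1/2$.

**Theorem 3** *Let $\alpha>0$, $\kappa\ge0$, and $d\ge1$. If real or complex functions $u_1,\dots,u_J\in H^\alpha(\mathbb R^d)$ satisfy $u_ju_k=0$ almost everywhere for $j\ne k$, then*
$$\sum_{j\ne k}|\langle u_j,u_k\rangle_\kappa|\le s_\alpha\sum_j\|u_j\|_\kappa^2.\tag{2}$$
*The sum is over ordered pairs. In particular, $|\langle u_1,u_2\rangle_\kappa|\le s_\alpha\|u_1\|_\kappa\|u_2\|_\kappa$. The constant $s_\alpha$ is optimal, already for $J=2$.*

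For two complementary half-lines, $|\sin\pi\alpha|$ is the classical cosine of the angle between past and future for a power weight (compare Helson and Szegő, 1960). Theorem 3 says that, for $\alpha\ge1/2$, no arrangement of any number of sets in any dimension is worse.

Two of our tools come from work on sharp fractional Hardy inequalities. They are the reduction to lines and the use of Möbius maps on an interval (Loss and Sloane, 2010; Bianchi et al., 2022). The half-space Hardy inequality is due to Bogdan and Dyda (2011). The additional step here is Lemma 3, which controls all interactions among arbitrarily many intervals with no loss in the constant.

**Theorem 4** *Let $u\in H^\alpha(\mathbb R^d)$ be real, let $\kappa\ge0$, and set $T_\alpha=\tan\{\pi(2\alpha-1)/4\}$. Then*
$$\big\||u|\big\|_\kappa\le T_\alpha\|u\|_\kappa\quad(1<\alpha<3/2),\qquad\big\||u|\big\|_\kappa\ge T_\alpha\|u\|_\kappa\quad(1/2<\alpha<1).$$
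*Both constants are optimal.*

Bourdaud and Meyer (1991) and Oswald (1992) proved that $u\mapsto|u|$ is bounded on $H^\alpha$ for $0<\alpha<3/2$. Musina and Nazarov (2019) compare the norms of $u$ and $|u|$. To our knowledge, the best constants have not been determined before.

### 2.4 Classification Accuracy

Take equal class probabilities. If the rows of a weight matrix $Q$ vanish outside $S=S(r)$, then $Q^T\mathbf x$ is a function of $\mathbf x_S$. Every classifier built from $Q^T\mathbf x$ therefore has error at least $1-\Phi(\Delta_S/2)$, whatever the number of scales or components. The choice $Q=(I_S,\mathbf 0)^T\Sigma_{SS}^{-1/2}$ attains this error with one component, by Theorem 1 (c) in the supplement of Zhu et al. (2017).

Under the conditions of our Theorem 1 (c), this choice has error at most
$$1-\Phi\big(|\cos\pi\alpha|\,\Delta_{\mathcal G}/2\big),$$
whereas the Bayes error is $1-\Phi(\Delta_{\mathcal G}/2)$. By Theorem 1 (b), no choice of weights and no fixed margin improves the factor $|\cos\pi\alpha|$ uniformly over signals.

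Exponential covariance shows both extremes. In three dimensions it has $\alpha=2$, and a wide enough fixed margin loses almost nothing. In two dimensions it has $\alpha=3/2$. Rescaling the signals in Theorem 1 (b) then gives problems whose Bayes error tends to $0$, while the best error from $\mathbf x_{S(r)}$ tends to $1/2$.

These lower bounds on the error also apply when the weights on $S(r)$ are estimated from a training sample. The upper bound assumes known parameters. Selection after whitening is a different operation and is not treated here.

## 3 Proofs

Section 3.1 collects six lemmas. Sections 3.2 to 3.5 prove the four theorems in order.

### 3.1 Lemmas

Set $K_d=4^\alpha\Gamma(1+\alpha)\Gamma(\alpha+d/2)\pi^{-1-d/2}$, so that $K_1=\Gamma(1+2\alpha)/\pi$. The first lemma records two standard representations.

**Lemma 1** *(a) If $u,v\in H^\alpha(\mathbb R^d)$ have disjoint compact supports, then*
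$$\langle u,v\rangle_\kappa=-\sin(\pi\alpha)\iint k_\kappa(x-y)u(x)\overline{v(y)}\,dx\,dy,\qquad0<k_\kappa(x)\le k_0(x)=K_d|x|^{-d-2\alpha}.$$

*(b) There is a measure $d\ell$ on the lines of $\mathbb R^d$ with the following properties. For $u,v\in H^\alpha(\mathbb R^d)$, almost all restrictions $u_\ell,v_\ell$ lie in $H^\alpha(\mathbb R)$, and $\langle u,v\rangle=\int\langle u_\ell,v_\ell\rangle\,d\ell$. For measurable $F\ge0$,*
$$K_d\iint\frac{F(x,y)}{|x-y|^{d+2\alpha}}\,dx\,dy=\int K_1\iint_{\ell\times\ell}\frac{F(x,y)}{|x-y|^{1+2\alpha}}\,dx\,dy\,d\ell .$$

**Proof of Lemma 1.** For $\kappa>0$ and $\alpha<0$, the multiplier $(\kappa^2+|\xi|^2)^\alpha$ has kernel
$$\frac1{\Gamma(-\alpha)}\int_0^\infty(4\pi t)^{-d/2}e^{-\kappa^2t-|x|^2/(4t)}t^{-1-\alpha}\,dt .$$
For smooth $u,v$ with disjoint compact supports, both sides of the resulting identity are entire in $\alpha$. Use $1/\Gamma(-\alpha)=-\Gamma(1+\alpha)\sin(\pi\alpha)/\pi$ to obtain (a) for such functions. Letting $\kappa\downarrow0$ and mollifying give the remaining cases.

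For (b), let $\omega$ be uniform on the unit sphere, and put
$$m_\alpha=E|\omega_1|^{2\alpha}=\frac{\Gamma(\alpha+1/2)\Gamma(d/2)}{\sqrt\pi\,\Gamma(\alpha+d/2)}.$$
Give the lines $x+\mathbb R\omega$, $x\in\omega^\perp$, the measure $m_\alpha^{-1}dx\,P(d\omega)$. The first identity follows from Plancherel's theorem and $E|\omega\cdot\xi|^{2\alpha}=m_\alpha|\xi|^{2\alpha}$. The second follows from polar coordinates and $K_d|\mathbb S^{d-1}|/2=K_1/m_\alpha$. ∎

For an interval $I=(a,b)$ and $t\ne a,b$, define
$$e_I(t)=\frac{|(t-a)(b-t)|}{b-a},\qquad z_I(t)=\log\Big|\frac{t-a}{b-t}\Big| .$$
For $I=(0,\infty)$, take $e_I(t)=|t|$ and $z_I(t)=\log|t|$. In both cases $|z_I'|=1/e_I$. The map $z_I$ sends each of $I$ and $\mathbb R\setminus\bar I$ bijectively onto $\mathbb R$, up to one point. Direct calculation gives, for $t\in I$ and $w=z_I(t)-z_I(s)$,
$$\frac{|t-s|}{\sqrt{e_I(t)e_I(s)}}=\begin{cases}2|\sinh(w/2)|,&s\in I,\\ 2\cosh(w/2),&s\notin\bar I.\end{cases}\tag{3}$$
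Let
$$\tau(\xi)=\pi^{-1}\cosh(\pi\xi)\,\Gamma(\alpha+\tfrac12+i\xi)\Gamma(\alpha+\tfrac12-i\xi),\qquad H_I(f)=\tau(0)\int_I|f|^2e_I^{-2\alpha}.$$
A beta integral shows that
$$K_1\int_{\mathbb R}\{2\cosh(w/2)\}^{-1-2\alpha}dw=\tau(0).\tag{4}$$

The second lemma is a Hardy inequality of arbitrary order, with a remainder.

**Lemma 2** *(a) For $f\in C_c^\infty(I)$, define $F$ by $F(z_I(t))=e_I(t)^{1/2-\alpha}f(t)$, $t\in I$. Then $\|f\|^2=(2\pi)^{-1}\int\tau|\hat F|^2$.*

*(b) If $I$ is bounded and $f\in H^\alpha(\mathbb R)$ is supported in $\bar I$, then $H_I(f)\le\|f\|^2$.*

*(c) If also $\alpha\ge1/2$ and $\operatorname{supp}f\subset\{t\in I:|z_I(t)|<L\}$ with $L\ge1$, then $H_I(f)\le\{1-1/(5L^2)\}\|f\|^2$.*

**Proof of Lemma 2.** We may take $f$ real. For $-1/2<\alpha<0$, the multiplier $|\xi|^{2\alpha}$ has the locally integrable kernel $-K_1\sin(\pi\alpha)|t|^{-1-2\alpha}$. By (3), $\|f\|^2$ is then the quadratic form of $F$ with convolution kernel $-K_1\sin(\pi\alpha)|2\sinh(w/2)|^{-1-2\alpha}$. The Fourier transform of this kernel is
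$$-2K_1\sin(\pi\alpha)\operatorname{Re}\mathrm B(\alpha+\tfrac12-i\xi,-2\alpha)=\tau(\xi),$$
by the reflection formula. After writing $|\hat F(\xi)|^2$ as $\hat F(\xi)\hat F(-\xi)$, both sides of (a) are analytic for $\operatorname{Re}\alpha>-1/2$. This proves (a).

The product formula for the gamma function gives
$$\frac{\tau(\xi)}{\tau(0)}=\prod_{k\ge0}\frac{1+\xi^2/(k+1/2)^2}{1+\xi^2/(k+1/2+\alpha)^2}\ge1 .$$
Since $H_I(f)=\tau(0)\|F\|_{L^2}^2$, part (b) holds on $C_c^\infty(I)$. Contraction toward the midpoint, followed by mollification, shows that $C_c^\infty(I)$ is dense among $H^\alpha$ functions supported in $\bar I$. Fatou's lemma completes (b).

For (c), we may again assume that $f$ is smooth. Because $|\hat F|^2\le2L\|F\|_{L^2}^2$, at least half of $\int|\hat F|^2$ comes from $|\xi|\ge1/(2L)$. There the factor with $k=0$ is at least $1+3\xi^2/(1+\xi^2)\ge1+3/(5L^2)$. Hence $\|f\|^2\ge\{1+3/(10L^2)\}H_I(f)$, which implies (c). ∎

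The third lemma is the central estimate.

**Lemma 3** *Let $\alpha\ge1/2$. Let $I_1,\dots,I_n$ be disjoint bounded open intervals, and let $f_i$ be measurable and vanish outside $I_i$. Then*
$$K_1\sum_{i\ne j}\iint\frac{|f_i(t)||f_j(s)|}{|t-s|^{1+2\alpha}}\,dt\,ds\le\sum_iH_{I_i}(f_i).$$

**Proof of Lemma 3.** Write $e_i=e_{I_i}$. For $s\in I_j$ and $j\ne i$,
$$e_j(s)\le\operatorname{dist}(s,\partial I_j)\le\operatorname{dist}(s,I_i)\le e_i(s).$$
Set $\psi=e_j^{\alpha-1/2}$ on each $I_j$. The exponent is nonnegative, so $\psi\le e_i^{\alpha-1/2}$ on every interval other than $I_i$. By (3) and (4), for $t\in I_i$,
$$K_1\sum_{j\ne i}\int_{I_j}\frac{\psi(s)\,ds}{|t-s|^{1+2\alpha}}\le K_1\int_{\mathbb R\setminus I_i}\frac{e_i(s)^{\alpha-1/2}\,ds}{|t-s|^{1+2\alpha}}=\tau(0)\,e_i(t)^{-2\alpha}\psi(t).$$
Now insert
$$2|f_i(t)||f_j(s)|\le|f_i(t)|^2\frac{\psi(s)}{\psi(t)}+|f_j(s)|^2\frac{\psi(t)}{\psi(s)}$$
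into the double integrals and sum over $i\ne j$. ∎

The fourth lemma extracts two gains from a gap between the supports. The factor on the left will absorb the discretization error. The factor on the right produces the logarithmic term in Theorem 1.

**Lemma 4** *Let $\alpha\ge1/2$. Suppose that $U,V\in H^\alpha(\mathbb R^d)$ have compact supports at distance at least $\rho>0$, and that $\operatorname{diam}\operatorname{supp}U\le D'$. With $L=\log(3+4D'/\rho)$,*
$$K_d\iint\frac{|U(x)||V(y)|}{|x-y|^{d+2\alpha}}\Big(1+\frac\rho{|x-y|}\Big)dx\,dy\le\Big(1-\frac1{10L^2}\Big)^{1/2}\|U\|\,\|V\|.$$

**Proof of Lemma 4.** Denote the left side by $B$, and put $\eta=1/(5L^2)$. It suffices to prove
$$2B\le(1-\eta/2)\|U\|^2+\|V\|^2,\tag{5}$$
since we can then replace $V$ by $tV$ and optimize over $t>0$. By Lemma 1 (b), we need (5) only for $d=1$.

Cut $\operatorname{supp}U\cup\operatorname{supp}V$ at every gap of length at least $\rho$. This leaves finitely many clusters. No cluster meets both supports, because a closest pair of points from the two supports would enclose such a gap. Let $f_1,\dots,f_n\in H^\alpha$ be the corresponding pieces of $U$ and $V$, from left to right. Let $\mathcal U$ and $\mathcal V$ be their index sets, and let $I_i$ be the open $\rho/4$-neighborhood of the convex hull of the $i$th cluster. Define
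$$B_{ij}=K_1\iint\frac{|f_i(t)||f_j(s)|}{|t-s|^{1+2\alpha}}\Big(1+\frac\rho{|t-s|}\Big)dt\,ds .$$

Translate $f_i$ and $I_i$ to the left by $i\rho/2$. The intervals remain disjoint, and each $H_{I_i}(f_i)$ is unchanged. Distances between points of different clusters decrease by at least $\rho/2$. For $x\ge\rho$,
$$(x-\rho/2)^{-1-2\alpha}\ge x^{-1-2\alpha}(1+\rho/x).$$
Also, for $i\in\mathcal U$, we have $|z_{I_i}|\le\log(1+4D'/\rho)<L$ on $\operatorname{supp}f_i$. Lemma 3 for the translated pieces, followed by Lemma 2, gives
$$\sum_{i\ne j}B_{ij}\le\sum_i\|f_i\|^2-\eta\sum_{i\in\mathcal U}\|f_i\|^2.\tag{6}$$

By Lemma 1 (a), $|\langle f_i,f_j\rangle|\le B_{ij}$. Thus
$$\|U\|^2\ge\sum_{i\in\mathcal U}\|f_i\|^2-\sum_{i,j\in\mathcal U,\ i\ne j}B_{ij},$$
and similarly for $V$. Substitution in (6) yields
$$2B\le\|U\|^2+\|V\|^2-\eta\sum_{i\in\mathcal U}\|f_i\|^2.$$
Applying (6) to the pieces of $U$ alone gives $\|U\|^2\le2\sum_{i\in\mathcal U}\|f_i\|^2$. This proves (5). ∎

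The fifth lemma constructs nearly extremal pairs.

**Lemma 5** *(a) Let $\alpha\ge1/2$ and $L\ge1$. There is a nonnegative $U\in C_c^\infty(\mathbb R^d)$ with $\|U\|=1$ and $|\hat U(\xi)|\le e^{CL}(1+|\xi|)^{-M}$, such that $\{U>0\}$ is a cuboid in $\{x_1>e^{-L},\,|x|\le e^{CL}\}$. Its reflection $V$ in the plane $x_1=0$ satisfies*
$$\langle U,V\rangle=-\sin(\pi\alpha)+O(L^{-2}).$$

*(b) Let $0<\alpha<1/2$. There are real $U,V\in C_c^\infty(\mathbb R^d)$ with disjoint supports and unit norms for which $\langle U,V\rangle$ is arbitrarily close to $-1$.*

**Proof of Lemma 5.** Choose a smooth $\chi\ge0$ that is positive exactly on $(-1,1)$ and has $\|\chi\|_{L^2}=1$. Put $F(z)=\chi(z/L)$. Let $u(t)=t^{\alpha-1/2}F(\log t)$ for $t>0$, let $u(t)=0$ otherwise, and let $v(t)=u(-t)$.

The function $\tau$ is smooth and even, with polynomial growth. Lemma 2 (a) therefore gives
$$\tau(0)L\le\|u\|^2\le\tau(0)L+C/L.$$
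By Lemma 1 (a) and (3),
$$\langle u,v\rangle=-\sin(\pi\alpha)K_1\iint\frac{F(z)F(z+w)}{\{2\cosh(w/2)\}^{1+2\alpha}}\,dz\,dw=-\sin(\pi\alpha)\tau(0)L+O(1/L).$$
The last step uses (4) and
$$\int F(z)F(z+w)\,dz=L-\tfrac12\|F-F(\cdot+w)\|_{L^2}^2=L+O(w^2/L).$$

Set $U_0(x)=u(x_1)\prod_{i\ge2}R^{-1/2}\chi(x_i/R)$ for $R\ge1$, and let $V_0$ be its reflection. Write $\xi=(\xi_1,\xi')$. Since $2\alpha\ge1$,
$$0\le|\xi|^{2\alpha}-|\xi_1|^{2\alpha}\le C|\xi'|(1+|\xi_1|)^{2\alpha}(1+|\xi'|)^{2\alpha}.$$
The derivatives of $u$ up to order $M$ have $L^1$ norm at most $e^{CL}$. Hence $\|U_0\|^2$ and $\langle U_0,V_0\rangle$ differ from $\|u\|^2$ and $\langle u,v\rangle$ by at most $e^{CL}/R$, and $\|U_0\|\ge\|u\|$. Take $R=e^{C'L}$ with $C'$ large, and set $U=U_0/\|U_0\|$. Integration by parts gives the bound on $\hat U$. This proves (a).

For (b), fix a real nonzero $f\in C_c^\infty$. Let $u_n=f\,\mathbf 1\{\sin(nx_1)>0\}$ and $v_n=f-u_n$. These lie in $H^\alpha$, because multiplication by the indicator of a half-space is bounded on $H^\alpha$ for $\alpha<1/2$. The sequence $u_n$ converges weakly in $L^2$ to $f/2$, and no subsequence converges strongly. Rellich's theorem then forces $\|u_n\|\to\infty$. Since $u_n+v_n=f$ is fixed, the correlation of $u_n$ and $v_n$ tends to $-1$.

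For fixed $n$, each function is a finite sum of pieces supported in slabs. Contract each piece into the interior of its slab, mollify, and normalize the two sums. ∎

The last lemma transfers smooth examples to the grid.

**Lemma 6** *Assume (A.2). Let $U,V\in C_c^\infty(\mathbb R^d)$ be real, with $|\hat U|,|\hat V|\le B(1+|\xi|)^{-M}$. For $n\ge1$, put $\kappa=n^{-2}$, $U_n(g)=U(g/n)$, and $V_n(g)=V(g/n)$. Then*
$$\big|n^{2\alpha-d}[U_n,V_n]-\langle U,V\rangle\big|\le CB^2n^{-\min(\alpha,1)}.$$

**Proof of Lemma 6.** For $\xi\in n\mathbb T$, Poisson summation gives $n^{-d}\hat U_n(\xi/n)=\hat U(\xi)+O(Bn^{-M})$, and likewise for $V$. On this cube, $n^{-M}\le Cn^{-1}(1+|\xi|)^{1-M}$. By (A.2),
$$n^{2\alpha}q_\kappa(\xi/n)=|\xi|^{2\alpha}+O\{n^{-\min(\alpha,1)}(1+|\xi|)^{2\alpha+2}\}.$$
Substitute $\theta=\xi/n$ in $[U_n,V_n]$. The error terms are integrable because $M>d+2\alpha+2$. The part of $\langle U,V\rangle$ outside $n\mathbb T$ is $O(B^2/n)$. ∎

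### 3.2 Proof of Theorem 1

Steps (I) to (III) prove (a) by comparing grid functions with splines. Step (IV) proves (b). Part (c) follows on choosing $r_0\ge\max(r_1,1)$ with $Cr_0^{-4}\le\sin^2(\pi\alpha)$.

**Step (I): a spline form below the grid form.** Let $\varphi$ be the $N$-fold convolution of the indicator of $[-1/2,1/2]^d$, where $N\ge N_0=\lceil\alpha\rceil+1$. Then $\varphi\in H^\alpha$ and $\hat\varphi(\xi)=\prod_i\{\sin(\xi_i/2)/(\xi_i/2)\}^N$. For finitely supported real $u,v$, put
$$U=\sum_gu(g)\varphi(\cdot-g),\qquad V=\sum_gv(g)\varphi(\cdot-g).$$
Periodization gives $\langle U,V\rangle_\kappa=(2\pi)^{-d}\int_{\mathbb T}q^\varphi\hat u\overline{\hat v}$, where
$$q^\varphi=\hat\varphi^2(\lambda^{2\alpha}+P_N),\qquad P_N=\sum_{k\ne0}(\kappa^2+|\theta+2\pi k|^2)^\alpha\prod_{i:k_i\ne0}\Big(\frac{\theta_i}{\theta_i+2\pi k_i}\Big)^{2N}.$$

The ratios have modulus at most one on $\mathbb T$. Hence
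$$P_N\le P_{N_0}\le C|\theta|^{2N_0}\le C_0\lambda^{2\alpha+2},$$
with $C_0$ independent of $N$. Also $\hat\varphi(\theta)^2\le e^{-N|\theta|^2/12}$ on $\mathbb T$. Therefore
$$q^\varphi\le\lambda^{2\alpha}\exp(C_0\lambda^2-N|\theta|^2/12).$$
By (A.1) and (A.2), $q_\kappa/\lambda^{2\alpha}\ge\max(A^{-1},1-A\lambda^2)\ge e^{-C_1\lambda^2}$ for some $C_1=C_1(A)$. Fix $N\ge\max\{N_0,12(C_0+C_1)\}$, and set $\gamma=e^{-(C_0+C_1)\kappa^2}$. Then $\gamma q^\varphi\le q_\kappa$, so
$$\gamma\|U\|^2\le[u,u],\qquad\gamma\|V\|^2\le[v,v].\tag{7}$$

**Step (II): the remainder kernel.** The function $W=q_\kappa-\gamma q^\varphi$ is smooth and periodic. On $\mathbb T$,
$$W=(q_\kappa-\lambda^{2\alpha})+(1-\gamma\hat\varphi^2)\lambda^{2\alpha}-\gamma\hat\varphi^2P_N .$$
The factor $1-\gamma\hat\varphi^2$ is smooth in $(\theta,\kappa)$ and vanishes to second order at the origin. The function $P_N$ is smooth, uniformly in $\kappa$, and vanishes to order $2N\ge2\alpha+2$ at $\theta=0$. With (A.2), this gives
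$$|\partial^\beta W|\le C\lambda^{2\alpha+2-|\beta|},\qquad|\beta|\le M.$$

Consequently the Fourier coefficients of $W$ satisfy
$$|W_g|\le C|g|^{-d-2\alpha-2},\qquad g\ne0,\tag{8}$$
uniformly in $\kappa$. To see this when $\kappa\ge1/|g|$, integrate by parts $M$ times. The resulting bound is $C|g|^{-M}\kappa^{d+2\alpha+2-M}$, and the exponent of $\kappa$ is negative. When $\kappa<1/|g|$, split $W$ with a smooth cutoff at radius $1/|g|$. The inner part has $L^1$ norm at most $C|g|^{-d-2\alpha-2}$. For the outer part, $M$ integrations by parts give the same bound.

**Step (III): absorbing the remainder.** Suppose that $\operatorname{diam}\operatorname{supp}u\le D$ and that the supports of $u$ and $v$ are more than $r\ge r_1=2N\sqrt d$ apart. Then the supports of $U$ and $V$ are at least $\rho=r/2$ apart, and $\operatorname{diam}\operatorname{supp}U\le D+\rho$.

On each knot cell, the translates of $\varphi$ that do not vanish there are linearly independent (de Boor, 2001). Equivalence of norms in finite dimension gives
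$$|u(g)|\le C\int_{g+[-N/2,N/2]^d}|U|,$$
and likewise for $v$. These cubes have bounded overlap, and points $x,y$ in the cubes around $g\in\operatorname{supp}u$ and $g'\in\operatorname{supp}v$ satisfy $|x-y|\le2|g-g'|$. Thus (8) implies
$$\big|[u,v]-\gamma\langle U,V\rangle_\kappa\big|\le\sum_{g,g'}|W_{g-g'}||u(g)||v(g')|\le C\iint\frac{|U(x)||V(y)|}{|x-y|^{d+2\alpha+2}}\,dx\,dy .$$
Since $\gamma$ is bounded below, Lemma 1 (a) now gives
$$|[u,v]|\le\gamma K_d\iint\frac{|U(x)||V(y)|}{|x-y|^{d+2\alpha}}\Big(s_\alpha+\frac C{|x-y|^2}\Big)dx\,dy .$$
For $|x-y|\ge\rho$, the last factor is at most $\max(s_\alpha,C\rho^{-2})(1+\rho/|x-y|)$. Apply Lemma 4 with $L=\log(7+8D/r)\le3L_*$, and then use (7). We obtain
$$[u,v]^2\le\zeta\,[u,u][v,v],\qquad\zeta=\max(s_\alpha^2,Cr^{-4})\Big(1-\frac1{90L_*^2}\Big).\tag{9}$$

Take $u=\delta$. By density, (9) holds for every $v\in\ell^2$ that vanishes on $S(r)$. Completing the square gives $[\delta+v,\delta+v]\ge(1-\zeta)[\delta,\delta]$. Part (a) follows from (1) and $\Delta_{\mathcal G}^2\le[\delta,\delta]$.

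**Step (IV): the examples.** If $v\ne0$ vanishes on $S(r)$, use $f=\delta+tv$ in (1), optimize over $t$, and let $\mathcal G\uparrow\mathbb Z^d$. Whenever $\operatorname{diam}S_2\le D$, this gives
$$\mathcal E(D,r)\le1-\frac{[\delta,v]^2}{[\delta,\delta][v,v]}.\tag{10}$$

Take $U,V$ from Lemma 5 (a), and put $\delta=U_n$, $v=V_n$, and $\kappa=n^{-2}$, with $n=re^{C_2L}$. Choose $C_2\ge1$ so large that the error in Lemma 6 is at most $e^{-L}$. The supports of $\delta$ and $v$ are at least $2ne^{-L}>r$ apart. The signal set is a cuboid of diameter at most $re^{C_3L}$. The right side of (10) is $\cos^2(\pi\alpha)+O(L^{-2})$.

When $D/r$ exceeds a large constant, choose $L=C_3^{-1}\log(D/r)$ to obtain (b). Otherwise $L_*$ is bounded, and (b) follows by enlarging $C$, since every efficiency is at most one. ∎

### 3.3 Proof of Theorem 2

For (a), let $n=\lfloor D/\sqrt d\rfloor+1$ and $\kappa=n^{-2}$. Let $\delta$ be the indicator of $\{1,\dots,n\}^d$. By (A.1) and Parseval's identity in the last $d-1$ coordinates,
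$$[\delta,\delta]\ge c\,n^{d-1}\int_{\pi/2}^\pi\sin^2(n\theta_1/2)\,d\theta_1\ge c\,n^{d-1}.$$
Fix $U\in C_c^\infty$ with $U=1$ on $[0,1]^d$. Then $U_n=\delta$ on $S_2$, so (1) and Lemma 6 give $\Delta_{S_2}^2\le Cn^{d-2\alpha}$. Divide and let $\mathcal G\uparrow\mathbb Z^d$.

For (b), fix a pair from Lemma 5 (b) with $\langle U,V\rangle^2>1-\epsilon$. Set $n=D/\operatorname{diam}\operatorname{supp}U$. When $D/r$ is large, the supports of $U_n$ and $V_n$ are more than $r$ apart. Lemma 6 and (10) give $\limsup\mathcal E(D,r)\le\epsilon$. ∎

### 3.4 Proof of Theorem 3

**Step (I): reductions.** It suffices to treat $\kappa=0$ in every dimension. Indeed, with $\chi$ as in Lemma 5, consider the functions $u_j(x)e^{i\kappa t}R^{-1/2}\chi(t/R)$ on $\mathbb R^{d+1}$. As $R\to\infty$, their inner products with $\kappa=0$ converge to $\langle u_j,u_k\rangle_\kappa$ by dominated convergence.

For $\alpha\le1/2$, use the representation
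$$\langle u,v\rangle=\tfrac12K_d\sin(\pi\alpha)\iint\frac{\{u(x)-u(y)\}\overline{\{v(x)-v(y)\}}}{|x-y|^{d+2\alpha}}\,dx\,dy .$$
It shows that $\||u_j|\|\le\|u_j\|$ and that $|\langle u_j,u_k\rangle|\le-\langle|u_j|,|u_k|\rangle$ for $j\ne k$. Expanding $\|\sum_j|u_j|\|^2\ge0$ proves (2).

The cases $\alpha=3/2,5/2,\dots$ follow from smaller orders by dominated convergence. We may therefore assume that $\alpha>1/2$ and $\alpha-1/2\notin\mathbb Z$, so that $s_\alpha<1$. By Lemma 1 (b), we may take $d=1$. Multiplying by smooth cutoffs and passing to the limit, we may also assume compact supports.

**Step (II): functions on intervals.** Let $f_i\in H^\alpha(\mathbb R)$ be supported in the closures of finitely many disjoint bounded open intervals. Lemmas 1 (a), 3, and 2 (b) give
$$\sum_{i\ne j}|\langle f_i,f_j\rangle|\le s_\alpha\sum_i\|f_i\|^2,\tag{11}$$
first for test functions on the open intervals and then by density. In particular,
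$$(1-s_\alpha)\sum_i\|f_i\|^2\le\Big\|\sum_if_i\Big\|^2\le(1+s_\alpha)\sum_i\|f_i\|^2.\tag{12}$$

**Step (III): cutting at the zeros.** Let $m=\lfloor\alpha-1/2\rfloor$, so that $H^\alpha(\mathbb R)\subset C^m$. We use the following classical fact (Lions and Magenes, 1972, Chapter 1, Theorems 11.4 and 11.5). If $\alpha>1/2$, $\alpha-1/2\notin\mathbb Z$, and $f\in H^\alpha(\mathbb R)$ vanishes at $a$ and $b$ together with its first $m$ derivatives, then $f\mathbf 1_{(a,b)}\in H^\alpha(\mathbb R)$.

Let $O_j$ be the bounded open set where at least one of $u_j,u_j',\dots,u_j^{(m)}$ is nonzero. By Taylor's theorem, $u_j$ has no zero in some punctured neighborhood of any point of $O_j$. All other $u_k$ then vanish near that point. Hence the sets $O_j$ are disjoint.

For each component $I$ of $O_j$, the function $f_I=u_j\mathbf 1_I$ lies in $H^\alpha$. Cut $u_j$ at the endpoints of finitely many components, and apply the left inequality in (12) to all the resulting pieces. Taking the supremum over such finite collections gives
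$$\sum_{I\subset O_j}\|f_I\|^2\le\|u_j\|^2/(1-s_\alpha)<\infty .$$
The series $\sum_{I\subset O_j}f_I$ converges to $u_j$ in $L^2$. By the right inequality in (12), it also converges in $H^\alpha$.

**Step (IV): regrouping.** Let $Z=\sum_I\|f_I\|^2$, summed over the components of all the $O_j$. Split $\sum_{I\ne I'}|\langle f_I,f_{I'}\rangle|$ as $X+Y$, where $X$ collects the pairs from the same $O_j$. By (11), $X+Y\le s_\alpha Z$. Also $\sum_j\|u_j\|^2\ge Z-X$. Therefore
$$\sum_{j\ne k}|\langle u_j,u_k\rangle|\le Y\le s_\alpha Z-X\le s_\alpha(Z-X)\le s_\alpha\sum_j\|u_j\|^2 .$$
This is (2). The bound for two functions follows by normalizing them.

Lemma 5 proves optimality for $\kappa=0$. For $\kappa>0$, use the same pairs at a small scale, since
$$\epsilon^{2\alpha-d}\langle U(\cdot/\epsilon),V(\cdot/\epsilon)\rangle_\kappa=\langle U,V\rangle_{\epsilon\kappa}\to\langle U,V\rangle\quad\text{as }\epsilon\downarrow0.\tag{13}$$
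∎

### 3.5 Proof of Theorem 4

For $0<\alpha<3/2$, a real $u\in H^\alpha$ has $|u|\in H^\alpha$ (Bourdaud and Meyer, 1991; Oswald, 1992). Thus its positive and negative parts $u_+,u_-$ lie in $H^\alpha$, and $u_+u_-=0$. Put $Z=\|u_+\|_\kappa^2+\|u_-\|_\kappa^2$. By Theorem 3, both $\|u\|_\kappa^2$ and $\||u|\|_\kappa^2$ lie between $(1-s_\alpha)Z$ and $(1+s_\alpha)Z$. Both inequalities now follow from
$$T_\alpha^2=\frac{1-\sin\pi\alpha}{1+\sin\pi\alpha}.$$

For optimality, take $u=U-V$ with $U,V$ from Lemma 5 (a). Then $|u|=U+V$, and $\|U+V\|^2/\|U-V\|^2\to T_\alpha^2$ as $L\to\infty$. Equation (13) extends this to $\kappa>0$. ∎

## References

Bianchi, F., Brasco, L., and Zagati, A. C. (2022), "On the sharp Hardy inequality in Sobolev–Slobodeckiĭ spaces," arXiv:2209.03012.

Bogdan, K. and Dyda, B. (2011), "The best constant in a fractional Hardy inequality," *Math. Nachr.*, 284, 629–638.

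Bourdaud, G. and Meyer, Y. (1991), "Fonctions qui opèrent sur les espaces de Sobolev," *J. Funct. Anal.*, 97, 351–360.

Cai, T. and Liu, W. (2011), "A direct estimation approach to sparse linear discriminant analysis," *J. Amer. Statist. Assoc.*, 106, 1566–1577.

de Boor, C. (2001), *A Practical Guide to Splines*, revised edition, Springer, New York.

Fan, J., Feng, Y., and Tong, X. (2012), "A road to classification in high dimensional space: the regularized optimal affine discriminant," *J. Roy. Statist. Soc. Ser. B*, 74, 745–771.

Helson, H. and Szegő, G. (1960), "A problem in prediction theory," *Ann. Mat. Pura Appl.*, 51, 107–138.

Lindgren, F., Rue, H., and Lindström, J. (2011), "An explicit link between Gaussian fields and Gaussian Markov random fields: the stochastic partial differential equation approach," *J. Roy. Statist. Soc. Ser. B*, 73, 423–498.

Lions, J.-L. and Magenes, E. (1972), *Non-Homogeneous Boundary Value Problems and Applications*, Vol. I, Springer, Berlin.

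Loss, M. and Sloane, C. (2010), "Hardy inequalities for fractional integrals on general domains," *J. Funct. Anal.*, 259, 1369–1379.

Mai, Q., Zou, H., and Yuan, M. (2012), "A direct approach to sparse discriminant analysis in ultra-high dimensions," *Biometrika*, 99, 29–42.

Musina, R. and Nazarov, A. I. (2019), "A note on truncations in fractional Sobolev spaces," *Bull. Math. Sci.*, 9, 1950001.

Oswald, P. (1992), "On the boundedness of the mapping $f\to|f|$ in Besov spaces," *Comment. Math. Univ. Carolin.*, 33, 57–66.

Stein, M. L. (2002), "The screening effect in kriging," *Ann. Statist.*, 30, 298–323.

Zhu, H., Shen, D., Peng, X., and Liu, L. Y. (2017), "MWPCR: Multiscale weighted principal component regression for high-dimensional prediction," *J. Amer. Statist. Assoc.*, 112, 1009–1021, and its supplementary document.
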